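\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nsq}[1]{\|#1\|_2^2}
\newcommand{\fsq}[1]{\|#1\|_F^2}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Range}{\operatorname{Range}}
\allowdisplaybreaks

\begin{document}

\title[A count-weighted greedy inertial Kaczmarz method]{On a count-weighted greedy multi-step inertial Kaczmarz method for solving linear systems}
\author{Claude}
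\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Han, Zeng and Xie proved that the greedy multi-step inertial randomized Kaczmarz (GMIRK) method converges linearly on every run. Their rate has the order $\smin^2/\fsq{A}$ unless all pairs of rows are highly coherent. We replace the squared row norms in the greedy criterion by counters that record how often each row has been selected. At the same cost per iteration, the largest singular value then drops out of the deterministic rate, for every matrix, and the asymptotic convergence factor is never worse than the one proved for GMIRK. Keeping the last $O(s\log(2s))$ rows removes the $s$ largest singular values, and keeping $2t$ past displacements also removes the $t$ smallest ones, after a transient phase. No sampling, preprocessing or spectral information is required. We also show that the original criterion cannot remove even one large singular value.
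\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, and suppose that the linear system
\begin{equation}\label{prob}
Ax=b
\end{equation}
has a solution. The Kaczmarz method treats \eqref{prob} one equation at a time, moving the iterate to the nearest point of a hyperplane $H_i=\{x:\inn{a_i,x}=b_i\}$, where $a_i^\top$ is the $i$-th row of $A$. When rows are drawn in proportion to their squared norms, the mean squared error contracts by the factor $1-\smin^2/\fsq{A}$ \cite{SV}. Here $\sigma_1\ge\dots\ge\sigma_R=\smin$ are the nonzero singular values of $A$.

The greedy randomized Kaczmarz (GRK) method of Bai and Wu \cite{BW} admits only rows whose residual is large relative to their norm. Its error bound holds on every run \cite{SHZX0}; such bounds are called \emph{deterministic}. A second way to speed up the iteration is to keep the previous equation satisfied while enforcing the new one. This is done by oblique projection in \cite{LWBX} and by multi-step inertial extrapolation in \cite{HWD}. Longer memories appear in \cite{PJM,SHX}.

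Su, Han, Zeng and Xie \cite{SHZX} combined the two devices in the GMIRK method. Their main theorem gives, from the third step on, the deterministic factor
\begin{equation}\label{rho2}
\rho_2=1-\frac{\smin^2}{(1-\dmin^2)\gamma_2},
\end{equation}
where
\[
\gamma_2=\fsq{A}-\min_{i\ne j}\big(\nsq{a_i}+\nsq{a_j}\big),\qquad
\dmin=\min_{i\ne j}\frac{|\inn{a_i,a_j}|}{\nm{a_i}\nm{a_j}}.
\]
The gain from coherence is fragile, since one orthogonal pair of rows makes $\dmin$ vanish. This happens for seven of the eight real-world matrices tested in \cite{SHZX}. A more robust measure is the spectral tail
\[
T_s=\sum_{j>s}\sigma_j^2 .
\]
Projecting all rows onto one of them shows that $T_1\le(1-\dmin^2)\fsq{A}$, and $T_1$ can be arbitrarily smaller than this bound.

Rates governed by $\smin^2/T_s$ are known in expectation for several randomized methods. They rely on volume sampling \cite{RK,XXZ}, on dense sketches or randomized preprocessing \cite{DR,DNRY}, or on a well-chosen block of constraints \cite{LR,SQHX}. Searching all blocks greedily \cite{GMMN} gives a deterministic rate of this kind, at a cost exponential in the block size. At the other end of the spectrum, Ke and Luo \cite{KL} obtain rates that are uniform as $\smin\to0$, given an approximate kernel, and rescaling the iterate is known to give an asymptotic gain for greedy coordinate descent \cite{ZHG}.

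In this paper, we obtain deterministic tail rates through a small change of the greedy criterion: the squared residual of a row is divided by one plus the number of times that row has been used. Each step selects one new row and projects onto the last $\ell$ hyperplanes, so that $\ell=2$ is the GMIRK update. For every matrix, the following numbers of iterations reduce the squared error by a factor $\varepsilon$. All constants are absolute, and $\kappa=\|A\|_F/\smin$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Method & Iterations\\
\hline
GMIRK \cite{SHZX} & $O\big((1-\dmin^2)\fsq{A}\,\smin^{-2}\log\frac1\varepsilon\big)$\\
Theorem \ref{main}, $\ell=2$ & $O\big(m+T_1\,\smin^{-2}\log\frac1\varepsilon\big)$\\
Theorem \ref{main}, $\ell\ge s(8+\log_2s)$ & $O\big(m+T_s\,\smin^{-2}\log\frac1\varepsilon\big)$\\
Theorem \ref{both}, same $\ell$, $2t$ stored vectors & $O\big(m+T_s\,\sigma_{R-t}^{-2}(\log\frac1\varepsilon+t\log^2\kappa)\big)$\\
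\hline
\end{tabular}
\end{center}
In all three new cases the asymptotic convergence factor is also at most $\rho_2$. The last line is a row-action counterpart of the insensitivity of conjugate gradients to outliers at both ends of the spectrum \cite{AL}. We are not aware of earlier deterministic bounds of these types for a Kaczmarz method that selects one row per step and uses no preprocessing.

\subsection{Notations and preliminaries}
We work in exact arithmetic. We assume that $A$ has no zero row and that $2\le\ell<R=\operatorname{Rank}(A)$. Parallel rows are allowed. For an initial point $x^{(0)}$, let $x^\star=A^\dagger b+(I-A^\dagger A)x^{(0)}$, and write
\[
e^{(k)}=x^{(k)}-x^\star,\qquad r^{(k)}=Ax^{(k)}-b=Ae^{(k)}.
\]
The mean of the $t$ smallest numbers among $\sigma_1^2,\dots,\sigma_R^2$ is denoted by $\bar\sigma_t^2$. By Ky Fan's minimum principle, orthonormal vectors $p_1,\dots,p_t\in\Range(A^\top)$ satisfy
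\begin{equation}\label{kyfan}
\sum_{j=1}^t\nsq{Ap_j}\ge t\,\bar\sigma_t^2 .
\end{equation}
For other matrices, $\sigma_j(X)$ is the $j$-th largest singular value. We use the inequalities of Weyl and Horn \cite[Section 3.3]{HJ}:
\begin{gather}
\sigma_{s+j}(X)\le\sigma_j(Y)\quad\text{if }\operatorname{Rank}(X-Y)\le s,\label{weyl}\\
\prod_{j=1}^h\sigma_j(XY)\le\prod_{j=1}^h\sigma_j(X)\,\sigma_j(Y).\label{horn}
\end{gather}
Finally, we set $C_{\ell,0}=4$ and
\[
C_{\ell,s}=4\Big(\frac{\ell}{\ell-s}\Big)^3\Big(\frac{4\ell^2}{s}\Big)^{s/(\ell-s)},\qquad 1\le s<\ell .
\]

\subsection{Organization}
Section 2 contains the method, the two convergence theorems and their geometric meaning. Section 3 proves lower bounds on explicit test problems, and Section 4 lists some open questions.

\section{The count-weighted greedy multi-step inertial Kaczmarz method}

Algorithm \ref{alg} moves along the part of the selected row that is orthogonal to a memory subspace $\V_k$. We require that $\V_0=\{0\}$ and that, for $k\ge1$,
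\begin{equation}\label{adm}
\spn\{a_{i_j}: j\ge0,\ k-\ell<j<k\}\ \subseteq\ \V_k\ \subseteq\ \V_{k-1}+\spn\{a_{i_{k-1}}\}.
\end{equation}
The \emph{basic method} takes for $\V_k$ the subspace on the left. A larger choice is used in Section \ref{sec:small}.

\begin{algorithm}[ht]
\caption{Count-weighted greedy multi-step inertial Kaczmarz method}\label{alg}
\begin{flushleft}
\textbf{Input:} $A$, $b$, $x^{(0)}$, $\ell$, and weights $w_i^{(0)}\ge1$ with sum $M$ (by default $w^{(0)}_i=1$, $M=m$).

For $k=0,1,\dots$, as long as $r^{(k)}\neq0$:
\end{flushleft}
\begin{enumerate}
\item[1:] Let $\Z_k=\{i_j: j\ge0,\ k-\ell\le j<k\}$ and $\Gamma_k=\sum_{i\notin\Z_k}w_i^{(k)}$.
\item[2:] Choose $i_k$, by any deterministic or random rule, from
\[
\mathcal I_k=\bigg\{i:\ \frac{|r_i^{(k)}|^2}{w_i^{(k)}}\ge\frac12\bigg(\max_{j}\frac{|r_j^{(k)}|^2}{w_j^{(k)}}+\frac{\nsq{r^{(k)}}}{\Gamma_k}\bigg)\bigg\}.
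\]
\item[3:] Let $d^{(k)}$ be the orthogonal projection of $a_{i_k}$ onto $\V_k^\perp$, and set
\[
x^{(k+1)}=x^{(k)}-\frac{r^{(k)}_{i_k}}{\nsq{d^{(k)}}}\,d^{(k)}.
\]
\item[4:] Set $w^{(k+1)}_{i_k}=w^{(k)}_{i_k}+1$ and leave the other weights unchanged.
\end{enumerate}
\end{algorithm}

\begin{remark}
For the basic method with $\ell=2$, Step 3 is the GMIRK update in its oblique projection form \cite[Section 2.2]{SHZX}. GMIRK itself results from freezing $w_i=\nsq{a_i}$ and replacing $\Gamma_k$ by its largest possible value. The two methods therefore have the same cost per step, up to $O(1)$ operations. If $\V_k$ is spanned by $h$ vectors, then $d^{(k)}$ can be found in $O(hn+h^3)$ operations by updating their Gram matrix. The residual takes one product with $A$, or $O(hm)$ operations if $AA^\top$ and the images of those vectors under $A$ are stored.
\end{remark}

We write $\omega_k=w^{(k)}_{i_k}$ for the weight of the selected row. The first lemma shows that the algorithm is well defined. It extends the two lemmas of \cite[Section 2]{SHZX}.

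\begin{lemma}\label{basic}
Every iterate satisfies $e^{(k)}\in\Range(A^\top)$, $e^{(k)}\perp\V_k$, and $r^{(k)}_i=0$ for $i\in\Z_k$. If $r^{(k)}\ne0$, then $\mathcal I_k\neq\emptyset$, $i_k\notin\Z_k$, $d^{(k)}\ne0$, and $e^{(k+1)}\perp\V_k+\spn\{a_{i_k}\}$. Moreover,
\begin{gather}
\frac{|r^{(k)}_{i_k}|^2}{\omega_k}\ge\frac12\max_i\frac{|r^{(k)}_i|^2}{w_i^{(k)}},\qquad
\frac{|r^{(k)}_{i_k}|^2}{\omega_k}\ge\frac{\nsq{r^{(k)}}}{\Gamma_k}\ge\frac{\nsq{r^{(k)}}}{M+k},\label{greedy}\\
\nsq{e^{(k)}}-\nsq{e^{(k+1)}}=\nsq{x^{(k+1)}-x^{(k)}}=\frac{|r^{(k)}_{i_k}|^2}{\nsq{d^{(k)}}}.\label{pyth}
\end{gather}
\end{lemma}

\begin{proof}
The first sentence holds for $k=0$. Assume it for $k$, and let $r^{(k)}\ne0$. Since $r^{(k)}$ vanishes on $\Z_k$, we have $\nsq{r^{(k)}}\le\Gamma_k\max_i|r_i^{(k)}|^2/w_i^{(k)}$. Hence $\mathcal I_k$ contains every maximizer, and \eqref{greedy} follows because the weights sum to $M+k$. In particular $r^{(k)}_{i_k}\ne0$, so $i_k\notin\Z_k$.

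From $e^{(k)}\perp\V_k$ we get $\inn{d^{(k)},e^{(k)}}=r^{(k)}_{i_k}\neq0$. Thus $d^{(k)}\ne0$, and Step 3 removes from $e^{(k)}$ its component along $d^{(k)}$. This gives \eqref{pyth} and shows that $e^{(k+1)}$ is orthogonal to
\[
\V_k+\spn\{d^{(k)}\}=\V_k+\spn\{a_{i_k}\}.
\]
By \eqref{adm}, this subspace lies in $\Range(A^\top)$ and contains $\V_{k+1}$ and all $a_i$ with $i\in\Z_{k+1}$. The induction is complete.
\end{proof}

It follows that $\nm{r^{(k)}}\ge\smin\nm{e^{(k)}}$. If the algorithm stops, it has found $x^\star$, and we let all later iterates equal $x^\star$. When estimating $e^{(K)}$, we may therefore assume that $K$ steps have been carried out. The next lemma records two standard facts about counters. The second is the usual bound for Laplace's add-one estimator; see \cite[Chapter 9]{CBL}.

\begin{lemma}\label{count}
For every nonnegative $c\in\R^m$ and every probability vector $q\in\R^m$,
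\[
\sum_{k<K}\frac{c_{i_k}}{\sqrt{\omega_k}}\le2\sqrt K\,\nm{c},\qquad
\prod_{k<K}\omega_k\ge K!\prod_{k<K}q_{i_k}.
\]
\end{lemma}

\begin{proof}
Suppose that row $i$ is selected $n_i$ times in the first $K$ steps. At its $j$-th selection its weight is at least $j$. The sum is therefore at most $\sum_i2c_i\sqrt{n_i}\le2\sqrt K\nm{c}$. The product is at least $\prod_in_i!$, and the multinomial theorem gives $K!\prod_i(q_i^{n_i}/n_i!)\le1$.
\end{proof}

\subsection{Convergence analysis}

A single step need not make progress of order $\smin^2/T_s$, so we group the steps. A \emph{block} is a set $J=\{j\ell,\dots,j\ell+\ell-1\}$ with $j\ge0$, and we put
\[
y_J=\sum_{k\in J}\frac{\nsq{x^{(k+1)}-x^{(k)}}}{\min_{j\in J,\,j\le k}\nsq{r^{(j)}}}.
\]
The following lemma is the core of the paper. The idea of bounding the determinant of a triangular matrix through a low-dimensional subspace comes from the analysis of greedy reduced bases \cite{DPW}.

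\begin{lemma}\label{key}
Let $0\le s<\ell$, and let $K$ be a positive multiple of $\ell$. Summing over the blocks contained in $\{0,\dots,K-1\}$, we have
\[
\frac{\ell}{K}\sum_Jy_J^{-1/2}\le Y^{-1/2},\qquad\text{where}\quad Y=\frac{K}{K+M}\cdot\frac{\ell}{C_{\ell,s}T_s}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the orthogonal complement of $s$ leading right singular vectors of $A$. Then $\sum_i\nsq{Pa_i}=T_s$. Fix a block $J$, and relabel its steps as $1,\dots,\ell$. Define
\[
\tilde a_k=\frac{a_{i_k}}{\sqrt{\omega_k}},\qquad \mu_k=|\inn{\tilde a_k,e^{(k)}}|>0,\qquad \nu_k=\min_{1\le j\le k}\mu_j,\qquad \beta_J=\sum_{k=1}^\ell\nm{P\tilde a_k}.
\]
Let $\tilde A\in\R^{\ell\times n}$ have rows $\tilde a_k^\top$, let $F\in\R^{n\times\ell}$ have columns $(e^{(k)}-e^{(\ell+1)})/\mu_k$, and put $L=\tilde AF$.

We first examine the entries of $L$. By Lemma \ref{basic}, $\tilde Ae^{(\ell+1)}=0$, so $L_{jk}=\inn{\tilde a_j,e^{(k)}}/\mu_k$. This is $0$ for $j<k$ and $\pm1$ for $j=k$. Let $j>k$. The indices selected in a block are distinct, so row $i_j$ already had the weight $\omega_j$ at step $k$. The first inequality in \eqref{greedy} then gives $L_{jk}^2\le2$. Hence
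\begin{equation}\label{L}
|\det L|=1,\qquad \fsq{L}\le\ell+\ell(\ell-1)=\ell^2 .
\end{equation}

Next we factor $F$. Let $U\in\R^{n\times\ell}$ have columns $(e^{(k)}-e^{(k+1)})/\nu_k$. Let $E$ be lower triangular with $E_{jk}=\nu_j/\nu_k$ for $j\ge k$, and let $D=\operatorname{diag}(\nu_k/\mu_k)$. Telescoping gives $F=UED$, and $\nm{D}\le1$. The matrix $E^{-1}$ is bidiagonal, with diagonal entries $1$ and subdiagonal entries $-\nu_{k+1}/\nu_k\in[-1,0)$. So $\nm{E^{-1}}\le2$. The singular values of $E$ are thus at least $1/2$, and their product is $1$.

Put $h=\ell-s$. The singular values of $\tilde AP$ sum to at most $\beta_J$, by the triangle inequality for the nuclear norm. Together with the AM--GM inequality, these facts give
\[
\prod_{j=1}^h\sigma_j^2(E)\le4^s,\qquad
\prod_{j=1}^h\sigma_j^2(\tilde AP)\le\Big(\frac{\beta_J}{h}\Big)^{2h},\qquad
\prod_{j=1}^h\sigma_j^2(U)\le\Big(\frac{\fsq{U}}{h}\Big)^{h}.
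\]
The matrix $L-\tilde APF$ has rank at most $s$. By \eqref{weyl}, \eqref{horn} and \eqref{L},
\[
1=\prod_{j=1}^\ell\sigma_j^2(L)\le\Big(\frac{\ell^2}{s}\Big)^s\prod_{j=1}^h\sigma_j^2(\tilde APUED)
\le\Big(\frac{4\ell^2}{s}\Big)^s\Big(\frac{\beta_J^2\fsq{U}}{h^3}\Big)^h,
\]
where powers with exponent $s=0$ are read as $1$. Equivalently, $\beta_J^2\fsq{U}\ge4\ell^3/C_{\ell,s}$.

By \eqref{greedy}, $\mu_j^2\ge\nsq{r^{(j)}}/(K+M)$, so $\fsq{U}\le(K+M)y_J$. Therefore
\[
y_J^{-1/2}\le\beta_J\Big(\frac{(K+M)C_{\ell,s}}{4\ell^3}\Big)^{1/2}.
\]
Lemma \ref{count} with $c_i=\nm{Pa_i}$ gives $\sum_J\beta_J\le2\sqrt{KT_s}$, and the claim follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Every run of Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For all $0\le s<\ell$ and all positive multiples $K$ of $\ell$,
\[
\nsq{x^{(K)}-x^\star}\le\exp\bigg(-\frac{K^2}{K+M}\cdot\frac{\smin^2}{C_{\ell,s}\,T_s}\bigg)\nsq{x^{(0)}-x^\star}.
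\]
Here $C_{2,1}=512$, and $C_{\ell,s}\le16$ whenever $s\geq1$ and $\ell\ge s(8+\log_2s)$.
\item[(b)] Either the run reaches $x^\star$ in finitely many steps, or
\[
\limsup_{K\to\infty}\nm{x^{(K)}-x^\star}^{2/K}\le1-\frac{\smin^2}{(1-\frac{\ell}{m})\min\{(1-\dmin^2)\fsq{A},\ \Phi_\ell\}}\le\rho_2,
\]
where $\rho_2$ is the GMIRK factor \eqref{rho2} and
\[
\Phi_\ell=\inf_{\tau>0}\Phi_\ell(\tau),\qquad
\Phi_\ell(\tau)=\Big(\sum_{j=1}^R\min\{\sigma_j^2,\tau\}\Big)\prod_{j=1}^\ell\max\{1,\sigma_j^2/\tau\}^{1/\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_k=\nsq{x^{(k+1)}-x^{(k)}}/\nsq{e^{(k)}}$. By \eqref{pyth}, $\nsq{e^{(k+1)}}=(1-g_k)\nsq{e^{(k)}}$.

(a) For $j\le k$ we have $\nm{r^{(j)}}\ge\smin\nm{e^{(j)}}\ge\smin\nm{e^{(k)}}$. Hence $\sum_{k\in J}g_k\ge\smin^2y_J$ for each block $J$. Lemma \ref{key} and Jensen's inequality for $\xi\mapsto\xi^{-2}$ give $\sum_Jy_J\ge KY/\ell$. The bound now follows from $1-g_k\le\exp(-g_k)$.

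To estimate the constant, let $\alpha=\ell/s\ge8+\log_2s$. Then $s\le2^{\alpha-8}$. Also $\alpha^2/32\le(4/3)^{\alpha-1}$, because this holds at $\alpha=8$ and $2/\alpha\le\ln(4/3)$ for $\alpha\ge8$. Thus $4\ell^2/s=4s\alpha^2\le(8/3)^{\alpha-1}$, and $C_{\ell,s}\le4\,(8/7)^3(8/3)<16$.

(b) The errors are nonincreasing, so it suffices to let $K\to\infty$ through multiples of $\ell$. Write $\mathrm{GM}(c_k)=(\prod_{k<K}c_k)^{1/K}$. Two applications of the AM--GM inequality give
\begin{equation}\label{gm}
\big(\nm{e^{(K)}}/\nm{e^{(0)}}\big)^{2/K}=\mathrm{GM}(1-g_k)\le1-\mathrm{GM}(g_k).
\end{equation}
Put $\pi_k=\omega_k/(M+k)\le1$. For any positive probability vector $q$, \eqref{greedy} and \eqref{pyth} yield
\begin{equation}\label{three}
g_k\ge\frac{\smin^2\,\omega_k}{\Gamma_k\nsq{d^{(k)}}}
=\smin^2\cdot\frac{\pi_k}{q_{i_k}}\cdot\frac{M+k}{\Gamma_k}\cdot\frac{q_{i_k}}{\nsq{d^{(k)}}}.
\end{equation}
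We treat the three fractions in turn. By Lemma \ref{count},
\begin{equation}\label{first}
\mathrm{GM}(\pi_k/q_{i_k})\ge\mathrm{GM}\Big(\frac{k+1}{M+k}\Big)\longrightarrow1 .
\end{equation}

Taking $q$ uniform in \eqref{first} shows that $\frac1K\sum_{k<K}\pi_k\ge\frac1m-o(1)$. For $k\ge\ell$, the set $\Z_k$ consists of $\ell$ distinct indices, so
\[
\frac{\Gamma_k}{M+k}\le1-\sum_{j=k-\ell}^{k-1}\frac{\omega_j}{M+k}\le1-\sum_{j=k-\ell}^{k-1}\pi_j+\frac{\ell^2}{M+k}.
\]
Averaging over $k<K$ and using AM--GM again, we obtain
\begin{equation}\label{second}
\limsup_{K\to\infty}\ \mathrm{GM}\Big(\frac{\Gamma_k}{M+k}\Big)\le1-\frac\ell m .
\end{equation}

For the last fraction we use two choices of $q$. First let $q_i=\nsq{a_i}/\fsq{A}$. For $k\ge1$ we have $a_{i_{k-1}}\in\V_k$ and $i_{k-1}\ne i_k$, so
\[
\nsq{d^{(k)}}/q_{i_k}\le(1-\dmin^2)\fsq{A}.
\]
Secondly, fix $\tau>0$, and let $W$ be obtained from $A^\top A$ by replacing each eigenvalue $\lambda$ by $\max\{1,\lambda/\tau\}$. Take $q_i=a_i^\top W^{-1}a_i/\Lambda$, where $\Lambda=\operatorname{tr}(W^{-1}A^\top A)=\sum_j\min\{\sigma_j^2,\tau\}$. Let $A_J$ consist of the rows selected in a block $J$. For $k\in J$, the subspace $\V_k$ contains the earlier rows of $A_J$. Gram--Schmidt orthogonalization, \eqref{horn} and Hadamard's inequality therefore give
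\[
\prod_{k\in J}\nsq{d^{(k)}}\le\det(A_JA_J^\top)\le\det(A_JW^{-1}A_J^\top)\prod_{j=1}^\ell\sigma_j(W)\le\Phi_\ell(\tau)^\ell\prod_{k\in J}q_{i_k}.
\]
Hence $\mathrm{GM}(\nsq{d^{(k)}}/q_{i_k})\le\Phi_\ell(\tau)$. Combining each choice with \eqref{gm}--\eqref{second} proves the first inequality in (b). The second holds because the two shortest rows carry at most a fraction $2/m$ of $\fsq{A}$, so that $(1-\ell/m)\fsq{A}\le\gamma_2$.
\end{proof}

\begin{remark}
Let us compare Theorem \ref{main} with \eqref{rho2}. For $\ell=2$ and $K\ge M$, part (a) replaces $(1-\dmin^2)\gamma_2$ by a constant multiple of $T_1$. The gain is unbounded, and Proposition \ref{gmirk} shows that no sharper analysis of GMIRK could deliver it. Part (b) loses no constant. Its second inequality is strict if $\ell\ge3$, if the row norms are not all equal, or if $\Phi_\ell<(1-\dmin^2)\fsq{A}$. For instance, $\Phi_2\le\Phi_2(T_1)=2\sigma_1\sqrt{T_1}$ when $\sigma_1^2\ge T_1$. Quantities similar to $\Phi_\ell$ occur in the largest simplex problem \cite{Nik}.

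For $K$ much smaller than $M$, the bound in (a) can be weaker than \eqref{rho2}. If this range matters, one may start from $w_i^{(0)}=c\nsq{a_i}$ with $c\ge1/\min_i\nsq{a_i}$. By \eqref{three}, each step $k\ge2$ then satisfies \eqref{rho2} with $\gamma_2+k/c$ in place of $\gamma_2$.
\end{remark}

\begin{remark}
Volume sampling attains the factor $1-\smin^2/T_s$ in expectation \cite{RK,XXZ}. It has a better constant and uses blocks of only $s+1$ rows, but every step draws a new block from a determinantal distribution. Part (a) gives the same order on every run, with one new row per step.
\end{remark}

\subsection{Removing the small singular values as well}\label{sec:small}

Lemma \ref{key} measures progress against the residual and does not involve $\smin$. This allows us to improve the numerator of the rate too. We add to the memory the displacement from an anchor point $z^{(k)}$. With a fixed anchor, this is the device behind Haugazeau's method \cite{Hau} and rescaled coordinate descent \cite{ZHG,Rusu}. We also retain $t$ earlier displacements on which $A$ is small, much as deflated Krylov methods retain approximate eigenvectors.

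\begin{algorithm}[ht]
\caption{Algorithm \ref{alg} with $t$ stored displacements}\label{alg2}
\begin{flushleft}
Start with $z^{(0)}=x^{(0)}$, $p_1=\dots=p_t=0$ and $\theta_1=\dots=\theta_t=\fsq{A}$. Run Algorithm \ref{alg} with
\[
\V_k=\spn\{a_{i_j}: j\ge0,\ k-\ell<j<k\}+\spn\{x^{(k)}-z^{(k)},p_1,\dots,p_t\}.
\]
After Step 4, let $v=x^{(k+1)}-z^{(k)}$, pick $j$ with $\theta_j$ largest, and apply the first case that fits.
\end{flushleft}
\begin{enumerate}
\item[(S)] If $\nsq{Av}\le\frac12\theta_j\nsq{v}$, set $p_j=v$, $\theta_j=\nsq{Av}/\nsq{v}$ and $z^{(k+1)}=x^{(k+1)}$.
\item[(H)] If $\nm{r^{(k+1)}}\le\frac12\nm{Az^{(k)}-b}$, set $z^{(k+1)}=x^{(k+1)}$.
\item[(C)] Otherwise, set $z^{(k+1)}=z^{(k)}$.
\end{enumerate}
\end{algorithm}

Since $v\in\V_k+\spn\{a_{i_k}\}$, condition \eqref{adm} holds. All results above, including Theorem \ref{main}, thus apply to Algorithm \ref{alg2}. The vector $Av$ is a difference of two residuals, so the tests need no further product with $A$.

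\begin{theorem}\label{both}
Let $1\le t\le R-\ell$ and $N=t\big(1+\log_2(\fsq{A}/\bar\sigma_t^2)\big)$. For all $0\le s<\ell$ and all positive multiples $K$ of $\ell$, every run of Algorithm \ref{alg2} satisfies
\[
\nsq{x^{(K)}-x^\star}\le\kappa^{4N+6}\bigg(1+\frac{K}{K+M}\cdot\frac{\ell\,\bar\sigma_t^2}{26\,C_{\ell,s}T_s}\bigg)^{-K/\ell}\nsq{x^{(0)}-x^\star}.
\]
\end{theorem}

\begin{proof}
We first bound the number of times that case (S) occurs. The step $u^{(k)}=x^{(k+1)}-x^{(k)}$ is nonzero and orthogonal to $\V_k$. Also $e^{(k+1)}\perp v$ by Lemma \ref{basic}. Hence
\begin{equation}\label{v}
\nsq{v}=\nsq{x^{(k)}-z^{(k)}}+\nsq{u^{(k)}}>0,\qquad \nsq{z^{(k)}-x^\star}=\nsq{v}+\nsq{e^{(k+1)}}.
\end{equation}
The vectors $p_j$ have not changed since the anchor last moved, and $v$ is the sum of the steps taken since then. So $v$ is orthogonal to all of them. By induction, the $p_j$ are mutually orthogonal and lie in $\Range(A^\top)$. It follows that $\max_j\theta_j\ge\bar\sigma_t^2$ at all times. Indeed, this is clear if some $p_j$ is zero, and otherwise it follows from \eqref{kyfan}. Case (S) at least halves the largest $\theta_j$, so it occurs at most $N$ times.

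Next, put $\tau=\bar\sigma_t^2/2$ and
\[
Q_k=\nsq{Az^{(k)}-b}+\tau\nsq{x^{(k)}-z^{(k)}},\qquad
G_k=\frac{\max\{Q_k+\tau\nsq{u^{(k)}},\,Q_{k+1}\}}{Q_k}\ge1 .
\]
In cases (H) and (C), the test in (S) has failed, and therefore
\begin{equation}\label{fail}
\tau\nsq{v}<\nsq{Av}\le\big(\nm{r^{(k+1)}}+\nm{Az^{(k)}-b}\big)^2 .
\end{equation}
In case (C) we also have $\nm{Az^{(k)}-b}<2\nm{r^{(k+1)}}$, so $Q_{k+1}\le(4+9)\nsq{r^{(k+1)}}$. In the other cases $Q_{k+1}=\nsq{r^{(k+1)}}$, and $Q_0=\nsq{r^{(0)}}$. Thus $Q_k\le13\nsq{r^{(k)}}$ for all $k$.

We now bound $\prod_{k<K}G_k$ from below. If $j\le k$ lie in the same block $J$, then
\[
Q_k\le Q_j\prod_{j\le i<k}G_i\le13\nsq{r^{(j)}}\prod_{i\in J,\,i<k}G_i .
\]
Since $\tau\nsq{u^{(k)}}\le(G_k-1)Q_k$, we get
\[
\frac{\tau}{13}\,y_J\le\sum_{k\in J}(G_k-1)\prod_{i\in J,\,i<k}G_i=\prod_{k\in J}G_k-1 .
\]
For $c>0$, the function $\xi\mapsto\ln(1+c\xi^{-2})$ has derivative $-2c/(\xi^3+c\xi)$, so it is decreasing and convex on $(0,\infty)$. Jensen's inequality and Lemma \ref{key} give
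\begin{equation}\label{lower}
\prod_{k<K}G_k\ge\prod_J\Big(1+\frac{\tau}{13}\,y_J\Big)\ge\Big(1+\frac{\tau}{13}\,Y\Big)^{K/\ell}.
\end{equation}

To bound the same product from above, cut the steps $0,\dots,K-1$ into segments after each occurrence of (S) or (H). Consider a segment $k_0,\dots,k_1$. Its anchor is $z=x^{(k_0)}$, and $Q_{k_0}=\nsq{Az-b}$. By \eqref{v}, $Q_{k+1}=Q_k+\tau\nsq{u^{(k)}}$ in case (C). With $v=x^{(k_1+1)}-z$, the product over the segment therefore telescopes to
\[
\Pi:=\prod_{k=k_0}^{k_1}G_k=\frac{\max\{Q_{k_0}+\tau\nsq{v},\,Q_{k_1+1}\}}{Q_{k_0}} .
\]
If the segment ends with (H), then $Q_{k_1+1}\le Q_{k_0}/4$, and \eqref{fail} gives $\Pi\le1+9/4$. So $\Pi\,Q_{k_1+1}\le Q_{k_0}$.

There are at most $N+1$ other segments. For these, \eqref{v} shows that $\nsq{v}$ and $\nsq{e^{(k_1+1)}}$ are both at most $Q_{k_0}/\smin^2$. As $\tau\le\fsq{A}/2$ and $\kappa^2\ge2$, both $Q_{k_0}+\tau\nsq{v}$ and $\nsq{r^{(k_1+1)}}$ are at most $\kappa^2Q_{k_0}$. The number $Q_{k_1+1}$ equals one of the two, so $\Pi\,Q_{k_1+1}\le\kappa^4Q_{k_0}$. Multiplying over all segments yields
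\[
Q_K\prod_{k<K}G_k\le\kappa^{4N+4}Q_0 .
\]
Finally, $Q_0\le\fsq{A}\nsq{e^{(0)}}$ and $Q_K\ge\smin^2\nsq{z^{(K)}-x^\star}\ge\smin^2\nsq{e^{(K)}}$. Together with \eqref{lower}, this proves the theorem.
\end{proof}

\begin{remark}
We have $\bar\sigma_t^2\le T_s/(R-s)\le T_s/(\ell-s)$, so $\ell\bar\sigma_t^2\le C_{\ell,s}T_s$. Using $\ln(1+\xi)\ge\xi/2$ on $[0,1]$, we find that
\[
O\bigg(M+\frac{C_{\ell,s}T_s}{\bar\sigma_t^2}\Big(\log\frac1\varepsilon+t\log^2\kappa\Big)\bigg)
\]
iterations reduce the squared error by a factor $\varepsilon$. Since $\bar\sigma_{2t}^2\ge\sigma_{R-t}^2/2$, this gives the last line of the table in the introduction whenever $2t\le R-\ell$. The count is polylogarithmic in $1/\smin$, whereas the bounds of \cite{SHZX,XXZ,DNRY} grow at least like $1/\smin$. On the other hand, the accelerated method of \cite{DNRY} depends more mildly on the bulk of the spectrum and does not maintain a residual. We do not claim a smaller operation count than it on all matrices.
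\end{remark}

\subsection{A geometric interpretation}

By Lemma \ref{basic}, the basic method sends $x^{(k)}$ to the nearest point of $H_{i_k}\cap\dots\cap H_{i_{k-\ell+1}}$, where terms with negative subscripts are omitted. For $\ell=2$ this is the picture given in \cite{SHZX}. Algorithm \ref{alg2} intersects this set with up to $t+1$ further hyperplanes that pass through both $x^{(k)}$ and $x^\star$.

Informally, Lemma \ref{key} compares volumes. The rescaled rows of a block map $\ell$ combinations of its steps to a parallelepiped of volume one with short edges. The dominant singular subspace can account for only $s$ of its dimensions. So either the steps are long, or the selected rows are far from that subspace relative to their weights. The counters prevent the second alternative from persisting, because a row that is selected often becomes heavy.

\section{Test problems and lower bounds}

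In place of numerical experiments, we study problems on which the iteration can be followed exactly. Let $f_1,\dots,f_m\in\R^{m-1}$ be the unit vertices of a regular simplex. Thus $\inn{f_i,f_j}=-1/(m-1)$ for $i\ne j$, $\sum_if_i=0$, and $\sum_if_if_i^\top=\frac m{m-1}I$. For $0<\eta\le m^{-1/2}$, let $S_{m,\eta}$ be the $m\times m$ matrix with rows $(f_i,\eta)$. Its squared singular values are $m/(m-1)$, repeated $m-1$ times, and $\smin^2=m\eta^2$. We take $b=0$, so that $x^\star=0$.

The first result concerns the basic method with Step 2 replaced by any rule that selects a violated equation. It shows that the range $s<\ell$ in Theorem \ref{main}(a) cannot be enlarged, and that the order $T_s/\smin^2$ cannot be lowered in the worst case without extra memory.

\begin{proposition}\label{any}
Let $x^{(0)}=(0,\dots,0,1)^\top$. For every such rule, the following hold.
\begin{enumerate}
\item[(a)] If $A=S_{\ell+1,\eta}$, then $T_\ell=\smin^2$, but for all $k\ge\ell$ we have $e^{(k)}\neq0$ and
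\[
\nsq{e^{(k+1)}}\ge\big(1-2\ell(\ell+1)\eta^2\big)\nsq{e^{(k)}}.
\]
\item[(b)] If $A=S_{m,\eta}$ with $m\ge2\ell$, and $0\le s<\ell$, then $\nm{e^{(K)}}\ge\frac12\nm{e^{(0)}}$ for all $K\le T_s/(48\smin^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The hyperplanes other than $H_j$ meet in the line spanned by $(\ell\eta f_j,1)$. The first $\ell$ steps project onto nested subspaces, so $x^{(\ell)}$ is the projection of $x^{(0)}$ onto one of these lines. It is nonzero. Each later step projects from one line onto another. The angle between two of the lines has cosine
\[
\frac{1-\ell\eta^2}{1+\ell^2\eta^2}\ge1-\ell(\ell+1)\eta^2,
\]
and the left side is positive. The claim follows from $\xi^2\ge2\xi-1$.

(b) Distinct rows have inner product $\chi=\eta^2-\frac1{m-1}\in[-\frac1{m-1},0]$. Suppose that $\V_k$ is spanned by $h<\ell$ rows. By symmetry, $d^{(k)}$ equals $a_{i_k}$ minus $c$ times their sum, where
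\[
c=\frac{\chi}{1+\eta^2+(h-1)\chi},\qquad h|c|\le\frac{h}{m-h}\le1 .
\]
The last entry of $d^{(k)}$ is $\eta(1-hc)\in[0,2\eta]$, and $\nsq{d^{(k)}}=1+\eta^2-hc\chi\ge2/3$. So step $k$ changes the last entry of the iterate by at most $\sqrt6\,\eta\nm{x^{(k+1)}-x^{(k)}}$. By \eqref{pyth} and the Cauchy--Schwarz inequality, $K$ steps change it by at most $\sqrt{6K}\,\eta$. This is at most $1/2$ in the stated range, because $T_s/\smin^2\le2/\eta^2$.
\end{proof}

In (b) we have $\bar\sigma_2^2\ge1/2$. The number of steps that Algorithm \ref{alg2} with $t=2$ needs on this matrix is therefore only polylogarithmic in $1/\eta$. We finish by showing that the greedy criterion had to be changed.

\begin{proposition}\label{gmirk}
For every $m\ge13$, there are a matrix $A\in\R^{m\times4}$ with pairwise independent rows and $T_1\le37\smin^2$, and an initial point, for which every run of the GMIRK method of \cite{SHZX} satisfies
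\[
\nsq{e^{(k+1)}}\ge(1-12/m)\nsq{e^{(k)}}>0,\qquad k\ge2 .
\]
\end{proposition}

\begin{proof}
Let $\eta=m^{-1/2}$. The first three rows are those of $S_{3,\eta}$, each followed by a zero. The others are $(0,0,\xi_i,1)$, where $\xi_4,\dots,\xi_m$ are equally spaced from $-\eta/2$ to $\eta/2$. The $\xi_i$ have mean zero and mean square at least $\eta^2/12$. Hence
\[
A^\top A=\operatorname{diag}\big(\tfrac32,\tfrac32,\lambda,m-3\big),\qquad\lambda=3\eta^2+\sum_i\xi_i^2\in\big[\tfrac1{12},1\big].
\]
Thus $\smin^2=\lambda$ and $T_1=3+\lambda\le37\lambda$.

Start from $x^{(0)}=(0,0,1,0)^\top$. Suppose that $x^{(k)}\ne0$ has third entry $\zeta$ and fourth entry $0$. The first three residuals sum to $3\eta\zeta$, so
\[
\max_i\frac{|r_i^{(k)}|^2}{\nsq{a_i}}\ge\frac{\eta^2\zeta^2}{2},\qquad\text{while}\qquad
\frac{|r_i^{(k)}|^2}{\nsq{a_i}}\le\frac{\eta^2\zeta^2}{4}\quad(i\ge4).
\]
GMIRK admits a row only if this ratio is strictly larger than half of its maximum. It therefore selects one of the first three rows. By induction, the fourth entry stays zero and the run is a run on $S_{3,\eta}$. Proposition \ref{any}(a) with $\ell=2$ completes the proof.
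\end{proof}

On these matrices GMIRK needs on the order of $m$ steps or more for each digit of accuracy. By Theorem \ref{main}(a), the same update with counters as weights reduces the squared error by a factor $\varepsilon$ within $O(\sqrt{m\log(1/\varepsilon)}+\log(1/\varepsilon))$ steps.

\section{Concluding remarks}

Weighting the greedy criterion by selection counts turns the coherence factor of \cite{SHZX} into the spectral tail $T_s$, and the guarantee remains deterministic. A few stored displacements remove the small singular values at the same time.

We have not optimized the constants, and we do not know whether $\ell=O(s)$ suffices for an absolute constant in Theorem \ref{main}(a). The behavior of both algorithms in floating-point arithmetic also remains to be studied. This matters most for Algorithm \ref{alg2}, which relies on orthogonality relations inherited from earlier steps.

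\end{document}
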